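\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\bB}{\mathbf B}
\newcommand{\bM}{\mathbf M}
\newcommand{\bG}{\mathbf G}
\newcommand{\one}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Price Impact against Signals:\\ Linear Propagators in the Gaussian Case}
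\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models of optimal trading take price impact as given, usually through a linear propagator. We derive it from a design problem. A dealer commits to a tariff, which may be any measurable function of a client's trading path. The tariff must leave no expected profit to a client who observes a price signal. Subject to this, it should be as cheap as possible for uninformed clients, whose positions have a given law. We prove that an optimal tariff exists whenever the signal and the uninformed positions are square integrable. It is almost surely unique if these positions form a nondegenerate Gaussian Volterra process. If in addition the signal is a Gaussian Volterra process, the optimal tariff is a fixed fee plus the cost of a linear, nonnegative definite propagator acting on the innovations of the client's trades. The propagator is obtained from a best approximation by Volterra operators in trace norm, which also gives the value of causal optimal transport between the two processes. We compute it in closed form for nondegenerate one-factor signals and, when uninformed positions are Brownian, for signals with convex decay.
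\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 91G15, 49Q22, 93E20, 60G15
\item[JEL Classification:] C61, D82, G14
\item[Keywords:] price impact, propagator models, predictive signals, causal optimal transport, Volterra operators
\end{description}

\section{Introduction}

A trader who buys pushes the price up, and the effect fades with time. Propagator models \cite{BGPW,Gatheral} describe this by adding to an unaffected price $P$ a linear functional of past trades. A trader with position $Q$ deals at the price
\begin{equation}\label{eq:prop}
P_t+\int_0^t G(t,s)\,dQ_s .
\end{equation}
For a given kernel $G$ the trader's problem is well understood. It was solved without signals in \cite{OW,GSS}, and with signals and an exponential kernel in \cite{NV}. Abi Jaber and Neuman \cite{AJN} solved it, in the presence of temporary impact, for a large class of nonnegative definite Volterra kernels and progressively measurable signals. Their results were extended to several assets in \cite{AJNT}.

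These works leave two prior questions open: why should impact be linear in past trades, and what determines $G$? Absence of price manipulation forces permanent impact to be linear \cite{HS}. For transient impact it does not force linearity \cite{AS}, and among linear models it only asks for a positivity property of the kernel \cite{GSS}.

In this paper we answer both questions for a dealer who prices each client's account separately. The dealer commits to a \emph{tariff} $C$, and a client with position path $Q$ pays $C(Q)$ on top of unaffected prices. We impose no structure on $C$. Spreads, concave impact, position limits and arbitrary dependence on the past are all allowed. The dealer cannot tell informed clients from uninformed ones. We call a tariff \emph{viable} if an informed client, trading optimally on a signal, cannot make an expected profit. We look for the viable tariff that costs the uninformed clients least. Our results are as follows.

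\begin{enumerate}
\item An optimal tariff exists for every square-integrable signal and every square-integrable law of uninformed positions. Its cost is the value of a causal optimal transport problem (Theorem~\ref{thm:exist}).
\item If uninformed positions form a nondegenerate Gaussian Volterra process, then for every such signal the optimal tariff is almost surely unique. It is a constant plus a stochastic integral of conditional expected returns (Theorem~\ref{thm:unique}).
\item If the signal is also a Gaussian Volterra process, the optimal tariff is a fixed fee plus the cost of a linear nonnegative definite propagator (Theorem~\ref{thm:gauss}). The propagator acts on the innovations of the client's trades. For Brownian uninformed positions this is exactly the model \eqref{eq:prop}. The same tariff is minimax optimal when the driving noises are known only to be martingales with given variances (Corollary~\ref{cor:minimax}).
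\item In the scalar Gaussian case there is a natural candidate for $G$, which prices trades as if they were news. It is optimal if and only if it is nonnegative definite (Proposition~\ref{prop:news}). For nondegenerate one-factor signals we find the optimal kernel whether or not this condition holds (Proposition~\ref{prop:factor}).
\end{enumerate}

For instance, an Ornstein--Uhlenbeck signal and Brownian uninformed positions lead to exponential impact, with resilience equal to the decay rate of the signal. If instead the uninformed trading speed is an Ornstein--Uhlenbeck process, temporary impact appears as well. In both cases the coefficients depend on the time to maturity.

The closest economic literature derives impact from equilibrium in an anonymous market, following Kyle \cite{Kyle}. Vodret et al.\ \cite{VMTB} obtain propagators from a stationary Kyle model in discrete time. They look for equilibria among linear rules, and solve the general case numerically. Bonart \cite{Bonart} starts from linear mechanical impact and derives the impact that remains after arbitrage. He selects a causal all-pass filter by maximizing an overlap, and shows that it yields positive costs. This resembles the extremal problem in Section~\ref{sec:gauss}. Our setting differs from these in that the dealer commits and prices accounts separately, and linearity is a conclusion. We borrow two ideas from the work on Kyle's model. Rochet and Vila \cite{RV} characterize a one-period pricing rule as the one that minimizes informed profits. In \cite{BCEL,ENV} the informed trader reproduces the law of the noise, which leads to optimal transport. Nonlinear tariffs under adverse selection were studied in one period in \cite{BMR}.

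Our results also contribute to causal optimal transport \cite{Lassalle,BBLZ,ABZ}. Absence of a duality gap in continuous time goes back to \cite{ABZ}, and we reprove the version that we need. Dual attainment was obtained in discrete time in \cite{KP}. Theorems~\ref{thm:exist} and~\ref{thm:unique} give attainment and uniqueness in continuous time, for the quadratic cost and the potential of the target marginal. For Gaussian laws, formulas are known for classical transport \cite{Gelbrich} and for bicausal transport \cite{GW,AHP,JL}. To our knowledge the causal formula \eqref{eq:CW} is new. Its proof uses the trace duality for triangular operators from the theory of nest algebras \cite{Arveson,Davidson}.

\paragraph{Organization of the paper.} Section~\ref{sec:setup} defines the dealer's problem. Section~\ref{sec:results} states the results and Section~\ref{sec:examples} gives examples. Sections~\ref{sec:exist}--\ref{sec:explicit} contain the proofs. Three auxiliary lemmas are proved in Section~\ref{sec:lemmas}.

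\section{Model setup and problem formulation}\label{sec:setup}

We fix a horizon $T>0$, a number of assets $d\geq1$, and a filtered probability space $(\Omega,\F,(\F_t)_{t\le T},\mathbb P)$ with the usual conditions. Let $H=L^2([0,T],\R^d)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a path $x$ we write $\Pi_tx=x\one_{[0,t]}$.

A \emph{signal} is an $\R^d$-valued progressively measurable process $\alpha$ with $\E\|\alpha\|^2<\infty$ and $\E\alpha=0$. Centering is no restriction, since a mean can be absorbed by adding $\langle\E\alpha,Q\rangle$ to the tariff. The unaffected price $P_t$ is the sum of $\int_0^t\alpha_sds$ and a square-integrable martingale. Consider a client who starts with no position and sells at an adapted square-integrable speed $u$, so that $Q_t=-\int_0^tu_sds$. At unaffected prices her expected wealth is
\begin{equation}\label{eq:rev}
\E\Big[\int_0^TP_t^\top u_t\,dt+P_T^\top Q_T\Big]=\E\langle\alpha,Q\rangle .
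\end{equation}
We use the right-hand side as the revenue of any square-integrable position, and we allow randomization.

\begin{definition}
A \emph{strategy} is a probability kernel $\pi$ from $(\Omega,\F)$ to $H$ such that $\E\int\|x\|^2\pi(\cdot,dx)<\infty$ and $\pi(\cdot,\Pi_t^{-1}A)$ is $\F_t$-measurable for all $t$ and all Borel $A\subset H$.
\end{definition}

We identify a strategy with the coordinate $Q$ on $\Omega\times H$ under $\mathbb P(d\omega)\pi(\omega,dx)$, and keep the symbol $\E$. The definition says that
\begin{equation}\label{eq:causal}
\E[f(\Pi_tQ)\mid\F]\quad\text{is $\F_t$-measurable}
\end{equation}
whenever $f$ is Borel and $f(\Pi_tQ)$ is integrable. Every square-integrable progressive process is a strategy.

The positions of uninformed clients are independent of $\F$. Their law $\nu$ belongs to the set $\mathcal P_2$ of probability measures on $H$ with finite second moment.

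\begin{definition}
A \emph{tariff} is a Borel function $C:H\to[0,\infty]$. It is \emph{viable} if
\begin{equation}\label{eq:viable}
\E\langle\alpha,Q\rangle\le\E\,C(Q)\quad\text{for every strategy }Q .
\end{equation}
It is \emph{optimal} if it minimizes the cost $\int C\,d\nu$ among viable tariffs.
\end{definition}

Allowing negative values would change nothing, because \eqref{eq:viable} for deterministic $Q$ gives $C\geq0$. For $\mu\in\mathcal P_2$ we define the causal transport value
\begin{equation}\label{eq:Gamma}
\Gamma(\mu):=\sup\big\{\E\langle\alpha,Q\rangle:\ Q\text{ is a strategy with law }\mu\big\},\qquad \ell:=\Gamma(\nu).
\end{equation}
Thus $\ell$ is the most that an informed client can earn while her trades have the uninformed law. By \eqref{eq:viable}, every viable tariff costs at least $\ell$.

\begin{remark}
The model makes three economic assumptions. The tariff depends only on the client's own trades, as the impact term in \eqref{eq:prop} does. An account is opened before the signal is observed, so that a fixed fee can be charged. Finally, $\nu$ does not react to the tariff, as is usual for noise trading.
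\end{remark}

\begin{remark}
Viability can be replaced by a break-even condition. For a Borel function $C$ that is bounded below, let $V(C)=\sup_Q\E[\langle\alpha,Q\rangle-C(Q)]$ be the informed client's value. If it is finite then $C+V(C)$ is viable, so $V(C)+\int C\,d\nu\ge\ell$. Suppose that a fraction $p\in(0,1)$ of the clients is informed. The dealer avoids a loss when $(1-p)\int C\,d\nu\geq pV(C)$. This forces $\int C\,d\nu\geq p\ell$, with equality exactly when $C+(1-p)\ell$ is an optimal tariff. Hence $p$ affects only an additive constant.
\end{remark}

\begin{remark}
The non-semimartingale prices of \cite{AJN} are covered by a second reading of the model. The left-hand side of \eqref{eq:rev} equals $\E\int_0^T\E[P_t-P_T|\F_t]^\top u_t\,dt$. One may therefore let $Q$ stand for the selling speed and $\alpha_t$ for $\E[P_t-P_T|\F_t]$.
\end{remark}

A \emph{Volterra kernel} is a square-integrable matrix-valued function $M$ on $[0,T]^2$ with $M(t,s)=0$ for $s\geq t$. We specify such kernels by their values for $s<t$, and write $\bM$ for the integral operator.

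\begin{definition}\label{def:nondeg}
The law $\nu$ is \emph{nondegenerate Gaussian} if it is the law of $Z_t=\int_0^tM(t,s)dW_s$, where $W$ is a $d$-dimensional Brownian motion and $M$ is a $d\times d$ Volterra kernel such that
\begin{equation}\label{eq:nondeg}
\Pi_t\bM v=0\ \Longrightarrow\ \Pi_tv=0,\qquad v\in H,\ t\le T .
\end{equation}
\end{definition}

This is Hida's condition for a canonical representation \cite{Hida}. When $d=1$, Titchmarsh's theorem shows that it holds for every convolution kernel that is not a.e.\ zero on a neighbourhood of the origin. Condition \eqref{eq:nondeg} is equivalent to
\begin{equation}\label{eq:dense}
\bM^*\Pi_tH\ \text{ is dense in }\ \Pi_tH,\qquad t\le T .
\end{equation}
Since $\langle g,Z\rangle=\int_0^T(\bM^*g)^\top dW$, the paths $\Pi_tZ$ and $\Pi_tW$ generate the same completed $\sigma$-field. We may therefore regard $W$ as a Brownian motion on $(H,\nu)$. We call it the \emph{innovation}. Its augmented filtration $(\mathcal H_t)$ is the $\nu$-augmentation of $(\sigma(\Pi_t))$.

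\section{Main results}\label{sec:results}

\subsection{Operators}

Let $H'=L^2([0,T],\R^{d'})$ with $d'\geq1$. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms, $|F|=(F^*F)^{1/2}$, and $(e\otimes f)x=\langle f,x\rangle e$. A bounded operator $K$ between any two of the spaces $H,H'$ is \emph{causal} if $\Pi_tK=\Pi_tK\Pi_t$ for all $t$. A Hilbert--Schmidt operator is causal exactly when its kernel is a Volterra kernel. We set
\[
\V:=\{N:H\to H'\ :\ N\text{ is causal and of trace class}\}.
\]
As in \cite{AJN}, a $d\times d$ Volterra kernel $G$ is \emph{nonnegative definite} if $\bG+\bG^*\geq0$.

For a Brownian motion $W$ we write $W(f)=\int_0^Tf^\top dW$. For a Hilbert--Schmidt operator $A$ we write $A\,dW=\sum_jW(f_j)Af_j$, where $(f_j)$ is any orthonormal basis. In this notation $Z=\bM\,dW$.

\subsection{General signals}

\begin{theorem}\label{thm:exist}
For every signal $\alpha$ and every $\nu\in\mathcal P_2$ there is an optimal tariff. Its cost is $\ell$, and the supremum defining $\ell$ in \eqref{eq:Gamma} is attained.
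\end{theorem}

\begin{theorem}\label{thm:unique}
Let $\alpha$ be any signal and let $\nu$ be nondegenerate Gaussian. Let $Q$ be a strategy with law $\nu$ and revenue $\ell$. Define an $(\mathcal H_t)$-progressive process $\psi$ by
\begin{equation}\label{eq:psi}
\psi_t(Q)=\E\Big[\int_t^TM(r,t)^\top\alpha_r\,dr\ \Big|\ \Pi_tQ\Big].
\end{equation}
Then every optimal tariff satisfies
\begin{equation}\label{eq:rep}
C=\ell+\int_0^T\psi_t^\top dW_t,\qquad\nu\text{-a.s.}
\end{equation}
In particular, any two optimal tariffs agree $\nu$-almost surely.
\end{theorem}

The proofs are given in Sections~\ref{sec:exist} and~\ref{sec:unique}. For $d=1$ and $M\equiv\sigma$, the integral in \eqref{eq:rep} is $\int_0^T\E[P_T-P_t|\Pi_tQ]\,dQ_t$. Each trade is charged the return that the client's earlier trades would predict if she were informed.

\subsection{Gaussian signals}

We now assume that
\begin{equation}\label{eq:signal}
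\alpha_t=\int_0^tB(t,s)\,d\xi_s ,
\end{equation}
where $B$ is a $d\times d'$ Volterra kernel and the news process $\xi$ is a $d'$-dimensional $(\F_t)$-Brownian motion. The following theorem is our main result.

\begin{theorem}\label{thm:gauss}
Assume \eqref{eq:signal} and let $\nu$ be nondegenerate Gaussian.
\begin{itemize}
\item[\textbf{(i)}] The minimal cost is
\begin{equation}\label{eq:dist}
\ell=\min_{N\in\V}\|\bB^*\bM-N\|_1 .
\end{equation}
There is a unique nonnegative definite Volterra kernel $G$ such that
\begin{equation}\label{eq:G}
\bG+\bG^*=|\bB^*\bM-N|\quad\text{for every minimizer }N .
\end{equation}
\item[\textbf{(ii)}] Every optimal tariff satisfies
\begin{equation}\label{eq:chaos}
C=\ell+\int_0^T\Big(\int_0^tG(t,s)\,dW_s\Big)^{\!\top}dW_t,\qquad\nu\text{-a.s.}
\end{equation}
\item[\textbf{(iii)}] There is an optimal tariff $C^*=\frac\ell2+q$, where $q$ is a nonnegative quadratic form on a linear subspace of full $\nu$-measure and $q=\infty$ elsewhere. For all $v\in H$,
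\begin{equation}\label{eq:q}
q(\bM v)=\int_0^T\!\!\int_0^tv_t^\top G(t,s)v_s\,ds\,dt .
\end{equation}
Moreover, $\int C(x+\bM v)\,\nu(dx)=\ell+q(\bM v)$ for every optimal tariff $C$.
\end{itemize}
\end{theorem}

We call $G$ the \emph{optimal propagator}. The last identity shows that \eqref{eq:q} is the extra expected cost of adding the program $\bM v$ to ordinary trading, whichever optimal tariff is used. For $d=1$ and $M\equiv\sigma$ we have $v=\dot Q/\sigma$, and \eqref{eq:q} is the impact cost of the model \eqref{eq:prop} with kernel $G/\sigma^2$.

\begin{corollary}\label{cor:minimax}
In the setting of Theorem~\ref{thm:gauss}, the tariff $C^*$ can be chosen with the following two properties.
\begin{itemize}
\item[\textbf{(i)}] It is viable for every signal of the form \eqref{eq:signal} in which $\xi$ is a square-integrable martingale with $\E[\xi_t\xi_t^\top]=t\,\id$, on any filtered space.
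\item[\textbf{(ii)}] Its cost is $\ell$ for every $\nu'\in\mathcal P_2$ with $\int x\otimes x\,\nu'(dx)=\bM\bM^*$.
\end{itemize}
Any tariff with property (i) has worst-case cost at least $\ell$ over these $\nu'$. If equality holds, it coincides with $C^*$ $\nu$-almost surely.
\end{corollary}

Both statements are proved in Section~\ref{sec:gauss}.

\begin{remark}
Expanding the square in \eqref{eq:CW} below and using \eqref{eq:dist} gives the causal transport cost between the two Gaussian processes:
\begin{equation}\label{eq:CW}
\min_{Q\sim\nu}\E\|\alpha-Q\|^2=\|\bB\|_2^2+\|\bM\|_2^2-2\min_{N\in\V}\|\bB^*\bM-N\|_1 .
\end{equation}
The minimum on the left is over strategies. Taking $N=0$ on the right gives the classical formula for unconstrained transport \cite{Gelbrich}.
\end{remark}

\begin{remark}\label{rem:converse}
The optimal propagator has the nonnegative definiteness assumed in \cite{AJN}. We do not claim that it is pointwise nonnegative or has the regularity assumed there.

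Conversely, every impact model of \cite{AJN} is an optimal tariff for some $\nu$. Fix a signal, $\lambda>0$ and a nonnegative definite kernel $G$. Let $C_0(Q)=\lambda\|u\|^2+\langle u,\bG u\rangle$ if $Q=-\int_0^\cdot u_sds$ with $u\in H$, and $C_0=\infty$ otherwise. Let $Q^*$ be the optimal adapted position under $C_0$. By Jensen's inequality randomization does not improve on $Q^*$. The tariff $C_0+V(C_0)$ is viable. If $\nu$ is the law of $Q^*$, its cost is $\E\langle\alpha,Q^*\rangle\le\ell$, so it is optimal.
\end{remark}

\subsection{Explicit propagators}

In this subsection $d=d'=1$, and the assumptions of Theorem~\ref{thm:gauss} are in force. The simplest way to trade with law $\nu$ is to use the news as the innovation, that is $Q=\bM\,d\xi$. The right-hand side of \eqref{eq:psi} is then $\int_0^tG_0(t,s)dW_s$, where
\begin{equation}\label{eq:G0}
G_0(t,s):=\int_t^TM(r,t)B(r,s)\,dr,\qquad s<t .
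\end{equation}

\begin{proposition}\label{prop:news}
The following are equivalent.
\begin{itemize}
\item[\textbf{(i)}] $G_0$ is nonnegative definite.
\item[\textbf{(ii)}] $G_0$ is the optimal propagator.
\item[\textbf{(iii)}] $Q=\bM\,d\xi$ attains $\ell$, that is $\ell=\tr(\bB^*\bM)$.
\end{itemize}
\end{proposition}

For $f\in H$ we write $\tau_f(t)=\int_0^tf(s)^2ds$.

\begin{proposition}\label{prop:factor}
Let $B(t,s)=a(t)b(s)$ with $a,b\in H$, and put $m=\bM^*a$. Assume that $b\neq0$ a.e.\ and that $\tau_m(t)<\tau_m(T)$ for $t<T$. Let $\varphi$ be the least concave majorant of $\tau_m\circ\tau_b^{-1}$ on $[0,\tau_b(T)]$. Let $\kappa(t)=\varphi'(\tau_b(t))^{1/2}$, where $\varphi'$ is the right derivative. Then
\begin{equation}\label{eq:factor}
G(t,s)=\frac{m(t)\,m(s)}{\kappa(s)},\quad s<t,\qquad\text{and}\qquad \ell=\int_0^T\kappa(t)b(t)^2dt .
\end{equation}
\end{proposition}

If $m/b$ is positive and nonincreasing, then $\kappa=m/b$ and $G=G_0$. The proofs are given in Section~\ref{sec:explicit}. They show that, where the majorant lies strictly above the function, the informed client acts on her news with a delay.

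\section{Examples}\label{sec:examples}

Throughout this section $d=d'=1$ and all constants are positive.

\begin{example}[Impact decays like the forecast]
Let $M\equiv\sigma$ and $B(t,s)=-g'(t-s)$, where $g$ is continuous, convex and nonincreasing on $[0,T]$, with $g'\in L^2$. Then
\[
\E[P_T-P_t|\F_t]=\int_0^t\big(g(t-s)-g(T-s)\big)d\xi_s,\qquad G_0(t,s)=\sigma\big(g(t-s)-g(T-s)\big).
\]
Write $-g'(y)=\eta((y,T])$ a.e., with $\eta$ a measure on $(0,T]$. For $s<t$,
\[
g(t-s)-g(T-s)=\int\!\!\int_0^T\one_{(r-y,r]}(s)\,\one_{(r-y,r]}(t)\,dr\,\eta(dy),
\]
so $G_0$ is nonnegative definite. By Proposition~\ref{prop:news}, the optimal tariff is a fee plus the cost of the model \eqref{eq:prop} with kernel
\[
\frac1\sigma\big(g(t-s)-g(T-s)\big).
\]
Apart from the term $g(T-s)$, which comes from valuing positions at time $T$, the choice $g(t)=e^{-\gamma t}$ gives the kernel of \cite{OW}. The choice $g(t)=(t_0+t)^{-\beta}$ gives the power law of \cite{BGPW}.
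\end{example}

\begin{example}[Temporary impact]
Let $B(t,s)=\varsigma e^{-\gamma(t-s)}$, which is the Ornstein--Uhlenbeck signal used in the numerical section of \cite{AJN}, started at zero. Let the uninformed trading speed solve $dz_t=-\theta z_tdt+\sigma dW_t$ with $z_0=0$, so that $M(t,s)=\sigma(1-e^{-\theta(t-s)})/\theta$. Proposition~\ref{prop:factor} applies with
\[
b(t)=e^{\gamma t},\qquad\kappa(t)=\frac{m(t)}{b(t)}=e^{-2\gamma t}c(T-t),\qquad c(y)=\frac{\sigma\varsigma}{\theta}\int_0^ye^{-\gamma r}(1-e^{-\theta r})dr .
\]
Hence $q(\bM v)=-\frac12\int_0^T\kappa'(t)\big(\int_0^te^{\gamma s}v_sds\big)^2dt$. For $Q=\bM v$, put $Y_t=\int_0^te^{-\gamma(t-s)}dQ_s$. Then $\sigma\int_0^te^{-\gamma(t-s)}v_sds=\dot Q_t+(\theta-\gamma)Y_t$. We expand the square and use $Y_r^2=2\int_0^re^{-2\gamma(r-t)}Y_t\,dQ_t$ to get
\[
q(Q)=\int_0^T\lambda(t)\dot Q_t^2\,dt+\int_0^Tf(t)Y_t\,dQ_t ,
\]
where
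\[
\lambda(t)=\frac{(2\gamma c+c')(T-t)}{2\sigma^2},\qquad f(t)=2(\theta-\gamma)\lambda(t)+2(\theta-\gamma)^2\int_t^Te^{-2\gamma(r-t)}\lambda(r)dr .
\]
This is the combination of temporary and exponential impact studied in \cite{NV}, with time-dependent coefficients. As $T-t\to\infty$,
\[
\lambda(t)\to\frac{\varsigma}{\sigma(\gamma+\theta)},\qquad f(t)\to\frac{\varsigma(\theta-\gamma)}{\sigma\gamma}.
\]
In this limit, transient impact is positive exactly when the signal is more persistent than uninformed trading.
\end{example}

\begin{example}[A non-Gaussian signal]
Linearity can fail without \eqref{eq:signal}. Let $M\equiv1$ and $\alpha_t=h(I_t)$, where $I_t=\int_0^te^{-\gamma(t-s)}d\xi_s$ and $h$ is bounded, continuous, odd and strictly increasing. For $Q\in H$ define $Y$ by $Q=Y+\gamma\int_0^\cdot Y_sds$. By Fubini's theorem and \eqref{eq:causal},
\[
\E\langle\alpha,Q\rangle=\E\int_0^TY_t\,\phi(t,I_t)dt,\qquad\phi(t,y):=h(y)+\gamma\int_t^T\E[h(I_r)|I_t=y]\,dr .
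\]
The function $\Phi(t,y)=\int_0^y\phi(t,z)dz$ is convex in $y$. Hence $(Y_t-I_t)\phi(t,I_t)\le\Phi(t,Y_t)-\Phi(t,I_t)$, with equality for $Q=\xi$. It follows that
\[
C(Q)=\E\int_0^T\big(I_t\phi(t,I_t)-\Phi(t,I_t)\big)dt+\int_0^T\Phi(t,Y_t)\,dt
\]
is viable and costs $\E\langle\alpha,\xi\rangle\le\ell$. So it is the optimal tariff. Since $\phi$ is bounded, the cost of a large order grows only linearly with its size.
\end{example}

\section{Proof of Theorem \ref{thm:exist}}\label{sec:exist}

Let $\mathcal C$ be the space of continuous functions on $H$ with at most quadratic growth. Let $\mathcal M$ be the space of finite signed measures with finite second moment, with the topology $\sigma(\mathcal M,\mathcal C)$. The set $\mathcal P_2$ is closed and convex in $\mathcal M$. Its relative topology is metrized by the quadratic Wasserstein distance. The next two lemmas are proved in Section~\ref{sec:lemmas}.

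\begin{lemma}\label{lem:usc}
The function $\Gamma$ is finite, concave and upper semicontinuous on $\mathcal P_2$, and the supremum in \eqref{eq:Gamma} is attained.
\end{lemma}

\begin{lemma}\label{lem:retract}
For every nonempty compact $A\subset H$ there is a Borel map $R:H\to A$ such that $R(x)=x$ for $x\in A$, and $\Pi_tR(x)=\Pi_tR(\Pi_tx)$ for all $x\in H$ and $t\le T$.
\end{lemma}

Lemma~\ref{lem:retract} lets a client confine her path to a compact set without anticipating. This gives the main step of the proof: viability is preserved by pointwise limits, without uniform integrability.

\begin{proposition}\label{prop:closed}
Let $C_n$ be viable tariffs. Set $C=\lim_nC_n$ where the limit exists and is finite, and $C=\infty$ elsewhere. Then $C$ is viable.
\end{proposition}

\begin{proof}
Let $Q$ be a strategy with law $\mu$. We may assume that $\E\,C(Q)<\infty$. Then $\Lambda=C+\|\cdot\|^2$ is $\mu$-integrable, and $C_n\to C$ $\mu$-almost surely. By Egorov's theorem and inner regularity, for each $j\geq1$ there is a compact set $A_j\subset\{\Lambda\le j\}$ on which $C_n\to C$ uniformly, with
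\[
\mu(A_j^c)\le\mu(\Lambda>j)+j^{-2}.
\]
Since $\Lambda$ is integrable, $j\mu(A_j^c)\to0$. In particular $A_j$ is nonempty for large $j$.

Let $R_j$ be the map given by Lemma~\ref{lem:retract} for $A_j$. Then $Q^j=R_j(Q)$ is a strategy with values in $A_j$, and $Q^j=Q$ on $\{Q\in A_j\}$. Viability of $C_n$ and uniform convergence on $A_j$ give
\[
\E\langle\alpha,Q^j\rangle\le\lim_n\E\,C_n(Q^j)=\E\,C(Q^j)\le\E\,C(Q)+j\mu(A_j^c).
\]
Moreover $\E\|Q^j-Q\|^2\le2\,\E[(j+\|Q\|^2)\one_{\{Q\notin A_j\}}]\to0$. Letting $j\to\infty$ proves \eqref{eq:viable}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Extend $\Gamma$ by $-\infty$ outside $\mathcal P_2$. By Lemma~\ref{lem:usc} and the Fenchel--Moreau theorem, $\Gamma$ is the infimum of its continuous affine majorants. Constants belong to $\mathcal C$, so there are $C_n\in\mathcal C$ with
\[
\int C_n\,d\mu\ge\Gamma(\mu)\quad\text{for all }\mu\in\mathcal P_2,\qquad\int C_n\,d\nu\to\ell .
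\]
Taking Dirac masses for $\mu$ shows that $C_n\geq0$. Thus each $C_n$ is a viable tariff.

By Koml\'os's theorem \cite{Komlos}, a sequence bounded in $L^1(\nu)$ has a subsequence whose Ces\`aro means converge $\nu$-a.s.\ to a finite limit. For our sequence these means are viable, and their costs tend to $\ell$. Proposition~\ref{prop:closed}, applied to the means, gives a viable tariff $C$. By Fatou's lemma $\int C\,d\nu\le\ell$. Every viable tariff costs at least $\ell$, so $C$ is optimal. The last assertion is part of Lemma~\ref{lem:usc}.
\end{proof}

\section{Proof of Theorem \ref{thm:unique}}\label{sec:unique}

Let $C$ be an optimal tariff. By Theorem~\ref{thm:exist},
\begin{equation}\label{eq:tight}
\E\,C(Q)=\ell=\E\langle\alpha,Q\rangle .
\end{equation}
Since $Q$ has law $\nu$, we can evaluate random variables on $(H,\nu)$ along $Q$, and we do so without changing notation. The process $\psi$ is the orthogonal projection of $\bM^*\alpha$ onto the square-integrable $(\mathcal H_t)$-progressive processes.

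We only know that $C\in L^1(\nu)$. We therefore perturb $Q$ so that its law changes by a bounded density. Fix $0\le s<r\le T$ and $n\geq1$, and let $\tau=\inf\{t:|W_t|\geq n\}$. Let $h$ be a bounded $\mathcal H_s$-measurable random vector that vanishes on $\{\tau\le s\}$. For $\eps\in\R$ define
\[
\tau_\eps=\inf\{t:|W_t+\eps h(t-s)^+|\geq n\},\qquad v^\eps=h\one_{(s,\,r\wedge\tau_\eps]},\qquad W^\eps=W+\eps\int_0^\cdot v^\eps_t\,dt .
\]
Write $v=v^0$ and view it as a functional of the path of $W$. Then $v^\eps=v(W^\eps)$. By Girsanov's theorem, the law of $W^\eps$ has the density
\[
D_\eps=\exp\Big(\eps X-\frac{\eps^2}2\|v\|^2\Big),\qquad X:=\int_0^Tv_t^\top dW_t=h^\top(W_{r\wedge\tau}-W_{s\wedge\tau}),
\]
with respect to the law of $W$. Both $X$ and $\|v\|$ are bounded.

Put $Q^\eps=Q+\eps\bM v^\eps=\int_0^\cdot M(\cdot,t)dW^\eps_t$. Its law is $D_\eps\,\nu$. It is a strategy, because $\Pi_tQ^\eps$ is a.s.\ a function of $\Pi_tQ$. Subtracting \eqref{eq:tight} from the inequality \eqref{eq:viable} for $Q^\eps$, we obtain
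\[
\eps\,\E\langle\bM^*\alpha,v^\eps\rangle\le\E[C\,(D_\eps-1)] .
\]
As $\eps\to0$, we have $(D_\eps-1)/\eps\to X$ uniformly. We also have $r\wedge\tau_\eps\to r\wedge\tau$ a.s., since Brownian motion leaves a closed ball immediately after reaching its boundary. Dividing by $\eps$ and letting $\eps\to0$ from both sides gives
\[
\E[CX]=\E\langle\bM^*\alpha,v\rangle=\E\langle\psi,v\rangle=\E\Big[X\int_0^T\psi_t^\top dW_t\Big].
\]

Let $\Delta=C-\ell-\int_0^T\psi^\top dW$ and $\Delta_t=\E[\Delta|\mathcal H_t]$. Then $\Delta_0=0$, and we have shown that
\[
\E\big[\Delta\,h^\top(W_{r\wedge\tau}-W_{s\wedge\tau})\big]=0 .
\]
The increment vanishes on $\{\tau\le s\}$, so this holds for all bounded $\mathcal H_s$-measurable $h$. It says that $\Delta_tW_{t\wedge\tau}$ is a martingale. Hence the covariation of $(\Delta_t)$ and $W$ vanishes up to $\tau$. As $n$ is arbitrary, it vanishes on $[0,T]$. By martingale representation, $\Delta_t$ is a stochastic integral with respect to $W$, and its integrand must then be zero. Thus $\Delta=\Delta_T=0$, which is \eqref{eq:rep}. The right-hand side of \eqref{eq:rep} does not depend on $C$, and uniqueness follows. \qed

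\section{Proofs of Theorem \ref{thm:gauss} and Corollary \ref{cor:minimax}}\label{sec:gauss}

We use the following classical fact. Its proof is recalled in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:trace}
A causal trace-class operator on $H'$ has trace zero.
\end{lemma}

Let $\delta=\inf_{N\in\V}\|\bB^*\bM-N\|_1$. We construct a strategy with law $\nu$ and revenue $\delta$, and then a viable tariff with cost $\delta$.

\paragraph{Step 1. The informed strategy.}
The dual of the trace class is the space of bounded operators. By the Hahn--Banach theorem there is a contraction $K:H'\to H$ with
\[
\tr(\bB^*\bM K)=\delta,\qquad\tr(NK)=0\quad\text{for all }N\in\V .
\]
If $\Pi_te=0$ and $\Pi_tf=f$, then $e\otimes f\in\V$, and so $\langle f,Ke\rangle=0$. Thus $K$ is causal. Let $\xi'$ be a $d$-dimensional Brownian motion independent of $\F$, and set
\[
Q=\bM K\,d\xi+\bM(\id-KK^*)^{1/2}d\xi' .
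\]
Since $\bM K$ is causal, the conditional law of $Q$ given $\F$ is a strategy. The path $Q$ is centered Gaussian with covariance $\bM\bM^*$, so its law is $\nu$. Its revenue is $\tr(\bB^*\bM K)=\delta$. Therefore $\ell\geq\delta$.

\paragraph{Step 2. The tariff.}
The trace class is the dual of the space of compact operators. The subspace $\V$ is weak-$*$ closed, because it is defined by the conditions $\langle\Pi_te,N(\id-\Pi_t)f\rangle=0$. Hence the infimum $\delta$ is attained. Fix any minimizer $N$ and take a singular value decomposition
\[
F:=\bB^*\bM-N=\sum_{i:\,s_i>0}s_i\,e_i\otimes f_i,\qquad\sum_is_i=\delta .
\]
Here $(e_i)$ is an orthonormal basis of $H'$, we allow $s_i=0$, and the vectors $f_i$ with $s_i>0$ are orthonormal in $H$. Let $G$ be the restriction to $\{s<t\}$ of the kernel of $|F|=\sum_is_if_i\otimes f_i$. Then $\bG+\bG^*=|F|$.

We next write $N\,dW$ as a causal function of the position. The causal Hilbert--Schmidt operators form the closed span of the operators $e\otimes f$ with $\Pi_te=0$ and $\Pi_tf=f$ for some $t$. By \eqref{eq:dense}, each of these is a limit of operators $e\otimes\bM^*g=(e\otimes g)\bM$ with $\Pi_tg=g$, and $e\otimes g$ is causal. Hence there are bounded causal operators $N_j:H\to H'$ with
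\begin{equation}\label{eq:Nj}
\sum_j\|N_j\bM-N\|_2<\infty .
\end{equation}
Let $\mathcal D$ be the Borel linear subspace of those $x\in H$ for which $\mathcal Nx:=\lim_jN_jx$ exists. Define
\begin{equation}\label{eq:defq}
q(x)=\frac12\sum_i\frac{\langle e_i,\bB^*x-\mathcal Nx\rangle^2}{s_i}\quad\text{for }x\in\mathcal D,\qquad q(x)=\infty\quad\text{for }x\notin\mathcal D ,
\end{equation}
with $0/0=0$ and $c/0=\infty$ for $c>0$. Then $\{q<\infty\}$ is a linear subspace, on which $q$ is a nonnegative quadratic form. We set $C^*=\delta/2+q$.

\paragraph{Step 3. The cost of $C^*$.}
Let $\nu'$ be as in Corollary~\ref{cor:minimax}; this includes $\nu'=\nu$. For every bounded operator $A$ we have $\int\|Ax\|^2\nu'(dx)=\|A\bM\|_2^2$. By \eqref{eq:Nj}, the sequence $N_jx$ converges $\nu'$-a.s.\ and in $L^2(\nu')$. Consequently
\[
\int\langle e_i,\bB^*x-\mathcal Nx\rangle^2\,\nu'(dx)=\lim_j\|(\bB^*\bM-N_j\bM)^*e_i\|^2=\|F^*e_i\|^2=s_i^2 .
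\]
It follows that $\int q\,d\nu'=\delta/2$ and $\int C^*d\nu'=\delta$.

\paragraph{Step 4. Viability of $C^*$.}
In this step $\xi$ is any martingale as in Corollary~\ref{cor:minimax}. Then $f\mapsto\xi(f)=\int_0^Tf^\top d\xi$ is an isometry from $H'$ into $L^2(\mathbb P)$, and $\E[\xi(f)|\F_t]=\xi(\Pi_tf)$.

Let $Q$ be a strategy with $\E\,q(Q)<\infty$. For a square-integrable random element $Y$ of $H$ or $H'$, define an operator $L_Y$ on $H'$ by $L_Yf=\E[\xi(f)Y]$. Bessel's inequality gives $\|L_Y\|_2^2\le\E\|Y\|^2$. Since $\alpha=\sum_i\xi(e_i)\bB e_i$,
\begin{equation}\label{eq:revtrace}
\E\langle\alpha,Q\rangle=\sum_i\langle\bB e_i,L_Qe_i\rangle=\tr(\bB^*L_Q).
\end{equation}

Let $S=\sum_i\sqrt{s_i}\,e_i\otimes e_i$, so that $\|S\|_2^2=\delta$. By \eqref{eq:defq} there is a random element $X$ of $H'$ with
\[
\bB^*Q-\mathcal NQ=SX,\qquad\|X\|^2=2q(Q).
\]
Thus $\mathcal NQ$ is square integrable, and
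\[
L_{\mathcal NQ}=\bB^*L_Q-SL_X .
\]
Each term on the right is a product of two Hilbert--Schmidt operators, so $L_{\mathcal NQ}$ is of trace class.

We claim that $L_{\mathcal NQ}$ is causal. The path $\Pi_t\mathcal NQ=\lim_j\Pi_tN_j\Pi_tQ$ is a.s.\ a function of $\Pi_tQ$. By \eqref{eq:causal}, its conditional expectation given $\F$ is $\F_t$-measurable. Hence $\Pi_tL_{\mathcal NQ}f=\E[\xi(f)\Pi_t\mathcal NQ]=0$ whenever $\Pi_tf=0$, as claimed.

Lemma~\ref{lem:trace} now gives $\tr L_{\mathcal NQ}=0$. Together with \eqref{eq:revtrace} this yields
\[
\E\langle\alpha,Q\rangle=\tr(SL_X)\le\tfrac12\|S\|_2^2+\tfrac12\|L_X\|_2^2\le\frac\delta2+\E\,q(Q)=\E\,C^*(Q).
\]
So $C^*$ is viable.

\paragraph{Step 5. Conclusion.}
Steps 3 and 4 give $\ell\le\delta$. With Step 1 we get $\ell=\delta$, which is \eqref{eq:dist}, and $C^*$ is optimal.

Let $v\in H$. By \eqref{eq:Nj}, the vector $\bB^*x-\mathcal Nx$ equals $Fv$ at $x=\bM v$, and it equals $F\,dW$ for $\nu$-a.e.\ $x$. Hence $q(\bM v)=\frac12\langle v,|F|v\rangle$, which is \eqref{eq:q}, and
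\begin{equation}\label{eq:shift}
q(x+\bM v)=\frac12\sum_{i:\,s_i>0}s_i\big(W(f_i)+\langle f_i,v\rangle\big)^2\quad\text{for $\nu$-a.e.\ }x .
\end{equation}
It\^o's formula gives $W(f_i)^2=1+2\int_0^TW(\Pi_tf_i)f_i(t)^\top dW_t$. Inserting this into \eqref{eq:shift} with $v=0$ proves \eqref{eq:chaos} for $C^*$. By Theorem~\ref{thm:unique} it holds for every optimal tariff $C$.

By It\^o's isometry, \eqref{eq:chaos} determines $G$. So $G$ does not depend on the minimizer chosen in Step 2, which proves \eqref{eq:G}. By the Cameron--Martin theorem, $C(\cdot+\bM v)=C^*(\cdot+\bM v)$ $\nu$-almost surely. Integrating \eqref{eq:shift} then gives the last assertion of Theorem~\ref{thm:gauss}.

Properties (i) and (ii) of Corollary~\ref{cor:minimax} were proved in Steps 4 and 3. A tariff with property (i) is viable for Brownian $\xi$, so it costs at least $\ell$ under $\nu$. If its worst-case cost is $\ell$, it is optimal in the Gaussian model, and Theorem~\ref{thm:unique} shows that it equals $C^*$ $\nu$-almost surely. \qed

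\section{Proofs of Propositions \ref{prop:news} and \ref{prop:factor}}\label{sec:explicit}

Here $H'=H$. For $s<t$, the kernel of $\bB^*\bM$ at $(s,t)$ equals $G_0(t,s)$. Hence a trace-class operator $F$ belongs to $\bB^*\bM+\V$ if and only if its kernel satisfies
\begin{equation}\label{eq:coset}
F(s,t)=G_0(t,s)\quad\text{for a.e.\ }s<t .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:news}]
Assume (i). The operator $\Psi=\bG_0+\bG_0^*$ is Hilbert--Schmidt and nonnegative, and it satisfies \eqref{eq:coset}. We first show that it is of trace class.

For $\eps>0$ let $J_\eps f$ be the solution $g$ of $\eps g'+g=f$ with $g(0)=0$. The operator $J_\eps$ is causal and Hilbert--Schmidt, and $J_\eps\to\id$ strongly as $\eps\to0$. Since $\langle f,J_\eps f\rangle=\|g\|^2+\frac\eps2g(T)^2$, it is a contraction with $\langle f,J_\eps f\rangle\geq0$. The product $(\bB^*\bM-\Psi)J_\eps$ is causal and of trace class. Write $\Psi=\sum_is_if_i\otimes f_i$ with $s_i\geq0$ and $(f_i)$ orthonormal. Lemma~\ref{lem:trace} gives
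\[
\sum_is_i\langle f_i,J_\eps f_i\rangle=\tr(\Psi J_\eps)=\tr(\bB^*\bM J_\eps)\le\|\bB^*\bM\|_1 .
\]
By Fatou's lemma $\sum_is_i<\infty$. Thus $\Psi\in\bB^*\bM+\V$.

For every $F\in\bB^*\bM+\V$, Lemma~\ref{lem:trace} gives
\[
\|F\|_1\geq\tr F=\tr(\bB^*\bM)=\tr\Psi=\|\Psi\|_1 .
\]
So $\Psi$ has minimal trace norm. Since $|\Psi|=\Psi$, both (ii) and (iii) follow from Theorem~\ref{thm:gauss}.

Statement (ii) implies (i), because the optimal propagator is nonnegative definite. Finally assume (iii), and let $F=\sum_is_ie_i\otimes f_i$ be the singular value decomposition of an element of minimal norm. Then $\sum_is_i\langle e_i,f_i\rangle=\tr F=\ell=\sum_is_i$, so $e_i=f_i$ whenever $s_i>0$. Thus $F$ is symmetric and nonnegative. By \eqref{eq:coset} it equals $\bG_0+\bG_0^*$, which proves (i).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:factor}]
Here $G_0(t,s)=m(t)b(s)$, so $b\otimes m\in\bB^*\bM+\V$ by \eqref{eq:coset}.

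The contact set $\mathcal R=\{t:\varphi(\tau_b(t))=\tau_m(t)\}$ is closed and contains $0$ and $T$. The function $\kappa$ is nonincreasing and right continuous, and it is constant on each component of the complement of $\mathcal R$. It is positive on $(0,T)$, because $\tau_m$ attains its maximum only at $T$. Put $k=m/\kappa$. We claim that
\begin{equation}\label{eq:clock}
\tau_k\le\tau_b\ \text{ on }[0,T],\qquad\tau_k=\tau_b\ \text{ on }\mathcal R .
\end{equation}
The absolutely continuous functions $\varphi(\tau_b(t))=\int_0^t\kappa^2b^2$ and $\tau_m(t)$ agree on $\mathcal R$. Their derivatives therefore agree a.e.\ on $\mathcal R$, so $k^2=b^2$ a.e.\ there. On a component $(r_0,r_1)$ of the complement, $\kappa$ is constant and $\int_{r_0}^tm^2\le\int_{r_0}^t\kappa^2b^2$, with equality at $t=r_1$. Hence $\int_{r_0}^tk^2\le\int_{r_0}^tb^2$, with equality at $t=r_1$. Adding these contributions proves \eqref{eq:clock}.

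Let $\rho$ be the measure on $(0,T]$ with $\rho((t,T])=\kappa(t)$ for $0<t<T$. It is carried by $\mathcal R$. By \eqref{eq:clock} and Fubini's theorem,
\[
\ell_0:=\int_0^T\kappa b^2\,dt=\int\tau_b\,d\rho=\int\tau_k\,d\rho=\int_0^T\kappa k^2\,dt=\langle m,k\rangle<\infty .
\]
Define
\[
F=\int\Pi_rb\otimes\Pi_rk\;\rho(dr),\qquad\Psi=\int\Pi_rk\otimes\Pi_rk\;\rho(dr).
\]
Both integrals converge in trace norm. The kernel of $F$ is $\kappa(s\vee t)b(s)k(t)$, so $F$ satisfies \eqref{eq:coset}. For $r,r'\in\mathcal R$, \eqref{eq:clock} gives $\langle\Pi_rb,\Pi_{r'}b\rangle=\langle\Pi_rk,\Pi_{r'}k\rangle$. Therefore $F^*F=\Psi^2$, so that $|F|=\Psi$ and $\|F\|_1=\tr\Psi=\ell_0$.

It remains to show that $F$ has minimal norm. We construct a causal contraction that maps $b$ to $k$. Its existence is a case of Lance's interpolation theorem \cite{Lance}, and here it is a time change. Since $b\neq0$ a.e., every $f\in H$ can be written uniquely as $f=b\cdot(g\circ\tau_b)$ with $g\in L^2[0,\tau_b(T)]$, and $\|f\|=\|g\|$. Set $Kf=k\cdot(g\circ\tau_k)$. By \eqref{eq:clock}, $K$ is a causal isometry, and $Kb=k$. For every $F'\in\bB^*\bM+\V$, Lemma~\ref{lem:trace} gives
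\[
\|F'\|_1\geq\tr(F'K)=\tr\big((b\otimes m)K\big)=\langle m,k\rangle=\ell_0 .
\]
By Theorem~\ref{thm:gauss}, $\ell=\ell_0$ and $G(t,s)=\Psi(t,s)=\kappa(t)k(t)k(s)$ for $s<t$. This is \eqref{eq:factor}.
\end{proof}

\section{Proofs of Lemmas \ref{lem:usc}, \ref{lem:retract} and \ref{lem:trace}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:usc}]
The constant kernel $\mu$ is a strategy, and the Cauchy--Schwarz inequality bounds the revenue. Thus $\Gamma$ is finite. Mixtures of strategies are strategies, so $\Gamma$ is concave.

Let $\mu_n\to\mu$ in $\mathcal P_2$, and let $\pi_n$ be strategies with laws $\mu_n$. These laws are tight. By Prokhorov's theorem for Young measures \cite{Balder}, there are a subsequence and a probability kernel $\pi$ such that
\begin{equation}\label{eq:stable}
\E\Big[Y\int f\,d\pi_n\Big]\to\E\Big[Y\int f\,d\pi\Big]
\end{equation}
for all $Y\in L^1(\mathbb P)$ and all bounded continuous $f$. Taking $Y=1$ shows that $\pi$ has law $\mu$. The variable $\int f\circ\Pi_t\,d\pi$ is a weak $L^2$ limit of $\F_t$-measurable variables, so it is $\F_t$-measurable. By a monotone class argument, $\pi$ is a strategy.

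The barycenters $\bar Q_n=\int x\,\pi_n(\cdot,dx)$ are bounded in $L^2(\mathbb P;H)$. The second moments of $\mu_n$ are bounded, so truncation extends \eqref{eq:stable} to bounded $Y$ and continuous linear $f$. Hence $\bar Q_n$ converges weakly to the barycenter of $\pi$, and the revenues $\E\langle\alpha,\bar Q_n\rangle$ converge to the revenue of $\pi$. Choosing $\pi_n$ with revenue at least $\Gamma(\mu_n)-1/n$ proves upper semicontinuity. The case $\mu_n=\mu$ proves attainment.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:retract}]
For $x\in H$, the set $\{t:\Pi_tx\in\Pi_tA\}$ is an interval containing $0$. It is closed. Indeed, if $t_n\uparrow t$ and $a_n\in A$ agrees with $x$ on $[0,t_n]$, then any limit point of $(a_n)$ agrees with $x$ on $[0,t]$. Let $\tau(x)$ be the right endpoint of this interval. The sets $\{\tau\geq t\}=\Pi_t^{-1}(\Pi_tA)$ are closed, so $\tau$ is Borel.

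The map $(t,a)\mapsto(t,\Pi_ta)$ is continuous on the compact set $[0,T]\times A$. A continuous surjection between compact metric spaces has a Borel right inverse. So there is a Borel map $\chi$ from the image into $A$ with $\Pi_t\chi(t,y)=y$. Put
\[
R(x)=\chi\big(\tau(x),\Pi_{\tau(x)}x\big).
\]
If $x\in A$, then $\tau(x)=T$ and $R(x)=x$. Now let $x'=\Pi_tx$. Then $\tau(x)\wedge t=\tau(x')\wedge t$. If this number is less than $t$, then $R(x)=R(x')$. Otherwise $\Pi_tR(x)=\Pi_tx=\Pi_tR(x')$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trace}]
Let $L$ be causal and of trace class. Its kernel is square integrable. Given $\eps>0$, we can therefore partition $[0,T]$ into finitely many intervals so that each diagonal block of $L$ has norm less than $\eps$. Since $L$ is block triangular, its spectral radius is at most $\eps$. Hence $L$ has no nonzero complex eigenvalue. By Lidskii's theorem \cite{Simon}, the trace of a trace-class operator is the sum of its eigenvalues, so $\tr L=0$.
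\end{proof}

\end{document}
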